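# Kernel-Based Reinforcement Learning in Average-Cost Problems: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based reinforcement learning replaces the unknown transition law of a Markov Decision Process by local averages over a sample trajectory. The main theorem of Ormoneit and Glynn states that this method is consistent: both the estimated optimal average cost and the true cost of the learned strategy converge to the optimum. We give a short, self-contained proof. The learned value function solves the true optimality equation up to a small multiple of its own span, and this forces the span to stay bounded. The statistical tools are Jensen's inequality, Hoeffding's lemma, and a union bound.

## 1 Introduction

Ormoneit and Glynn [OG00] proposed to solve continuous-state average-cost problems by dynamic programming in a finite, artificial Markov Decision Process (MDP) built from the training data. Their main result, Theorem 2 of [OG00], asserts consistency. Its regularity conditions and proof are deferred to a companion paper [OG02].

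Two features make the theorem delicate. First, the learned value function depends on the same data as the averages that are applied to it. Second, the artificial MDP does not inherit the ergodicity of the true one. Indeed, if the sample points are distinct, the strategy that repeats at each point the action that led there has a separate closed class for every action.

In this work, we avoid the ergodic theory of the artificial MDP by inserting its value function into the *true* optimality equation. The residual is small compared with the span of that function, and the true dynamics bound the span in terms of the residual. Together, these two inequalities give both assertions of the theorem. We need neither a solution of the true optimality equation, nor convergence of the value functions, nor a complexity bound for a class of strategies.

Local averaging for discounted costs is treated in [OS02], and the reduction to a finite system goes back to [Rus97]. The closest general result we know is due to Kara, Raginsky, and Yüksel [KRY20], who prove both kinds of convergence using finite-horizon approximation and convergence of the value functions. They assume that the approximate models are ergodic uniformly over all strategies, which fails here for the reason just given. Zhou, Song, and Yüksel [ZSY24] bound the loss of a learned strategy by testing the model error on value functions, and Zurek and Chen [ZC24] use spans to analyze the plug-in method in finite MDPs. Our last step is the classical bound of Odoni [Odo69], and our concentration argument is that of Hoeffding and Azuma [Hoe63, Azu67]. The contribution is the way these familiar tools are combined.

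Section 2 describes the method and the regularity conditions. Section 3 contains the theorem and its entire proof. Section 4, on which that proof does not depend, examines the scope of the result, and Section 5 concludes.

## 2 Kernel-Based Reinforcement Learning

The MDP has states $X_t$ in $\mathcal X\subset\mathbb R^d$, actions in $A=\{1,\dots,M\}$, transition kernels $P_a(x,\cdot)$, and costs $c(x,a)$. A strategy is a Borel map $\mu:\mathcal X\to A$. Write $(\Gamma_ah)(x)\equiv\int h(y)P_a(x,dy)$, and let $\Gamma_\mu$ and $c_\mu$ result from the choice $a=\mu(x)$. The average cost and its optimal value are

$$\eta_\mu\equiv\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E_{x,\mu}[c_\mu(X_t)],\qquad \eta^*\equiv\inf_\mu\eta_\mu .$$

A randomized proposal strategy $\bar\mu$, started at $z_0=x_0$, generates the data $z_0,a_0,z_1,\dots,a_{m-1},z_m$. For an action $a$ and a bandwidth $b=b(m)$, define

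$$w_s(x)\equiv\mathbb 1(a_s=a)\,e^{-\|z_s-x\|^2/(2b^2)},\qquad D(x)\equiv\sum_{s=0}^{m-1}w_s(x),\qquad k_s(x)\equiv\frac{w_s(x)}{D(x)},\tag{1}$$

$$(\hat\Gamma_ah)(x)\equiv\sum_{s=0}^{m-1}k_s(x)\,h(z_{s+1}).\tag{2}$$

The dependence of the weights on $a$ and $m$ is suppressed. The method solves

$$\hat\eta_m+\hat h_m(x)=\min_a\{c(x,a)+(\hat\Gamma_a\hat h_m)(x)\}\tag{3}$$

and returns a strategy $\hat\mu_m$ that attains the minimum. We allow any solution chosen measurably from the data. Because (2) involves only finitely many values of $h$, the function $\hat h_m$ is bounded and Borel whenever $c$ is. Taking suprema and infima in (3) shows that $\inf c\le\hat\eta_m\le\sup c$. If some action is missing from the data, we set $\hat\eta_m=\inf c$ and choose $\hat\mu_m$ arbitrarily.

We use the following regularity conditions, where $L\equiv\log(1/b)$.

- **(A1)** $\mathcal X$ is compact, and $c$ is bounded and Borel.
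- **(A2)** Each map $x\mapsto P_a(x,\cdot)$ is continuous in total variation.
- **(A3)** There are $n\ge1$, $\alpha>0$, and a probability measure $\nu$ such that $P_{x,\mu}(X_n\in\cdot)\ge\alpha\nu(\cdot)$ for all $x$ and $\mu$.
- **(A4)** There are $\ell\ge1$ and $\kappa>0$ with the following property. For all $x\in\mathcal X$, $a\in A$, and $r\in(0,1]$, and from every initial state, the probability under $\bar\mu$ that $a_s=a$ and $\|z_s-x\|\le r$ for some $s<\ell$ is at least $\kappa r^d$.
- **(A5)** $b\to0$ and $mb^{2d}/L^d\to\infty$.

Under the Doeblin condition (A3), the limit $\eta_\mu$ exists and does not depend on $x$.

We were unable to consult the full text of [OG02], so our comparison of hypotheses rests on the account of the average-cost kernel method in [KY26, Section 1.1], where it is cited under the names Ormoneit and Sen. That account lists a minorization condition and a strictly positive, uniformly continuous transition density. On a cube or any other convex body, such a density implies (A2) and (A3). It also implies (A4), with $\ell=2$, if $\bar\mu$ chooses every action with probability bounded away from zero. Section 4 shows that compactness cannot simply be omitted, and it relaxes (A5).

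Throughout, $\|h\|_\infty$ is the supremum norm and $\operatorname{sp}(h)\equiv\sup h-\inf h$ is the span. Two averages of $h$ differ by at most $\operatorname{sp}(h)$.

For completeness, we check that (3) has a solution when every action occurs in the data. The weights define a finite MDP on $\{z_1,\dots,z_m\}$. Let $V$ be its optimal cost with discount factor $\beta<1$, and let $p$ be its smallest positive weight. If $z_j$ minimizes $V$, then action $a_{j-1}$ leads from any state to $z_j$ with probability at least $p$. Therefore

$$\max V\le\sup c+\beta(\max V-p\operatorname{sp}(V)),\qquad \min V\ge\inf c+\beta\min V,$$

which gives $\operatorname{sp}(V)\le\operatorname{sp}(c)/p$. As $\beta\uparrow1$, any limit point of $((1-\beta)\min V,\ V-\min V)$ solves (3) at $z_1,\dots,z_m$. The right side of (3) then defines $\hat h_m$ elsewhere.

## 3 "Self-Bounding Property"

The following statement is Theorem 2 of [OG00].

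**Theorem 1** *Under (A1)–(A5),*

$$E_{x_0,\bar\mu}|\hat\eta_m-\eta^*|\longrightarrow0\qquad\text{and}\qquad E_{x_0,\bar\mu}|\eta_{\hat\mu_m}-\eta^*|\longrightarrow0\qquad(m\to\infty).$$

We cannot expect $\hat\Gamma_a$ to approximate $\Gamma_a$ on all bounded functions at once. However, $\hat h_m$ is itself built from local averages, so it is nearly constant on sets much smaller than the bandwidth. It will therefore suffice to consider step functions.

In detail, fix $\varepsilon\in(0,1)$ and take $m$ large enough that $L\ge1$. Partition $\mathbb R^d$ into a grid of cubes of diameter $b/L$. Intersect each cube with $\mathcal X$, and split the result according to the values of $\lfloor c(x,a)/\varepsilon\rfloor$, $a\in A$. We call the nonempty pieces *cells* and fix one point, a *node*, in each. There are $N=O((L/b)^d)$ cells, and they do not depend on the data. Implied constants may depend on $\varepsilon$ and on the problem, but not on $m$. A *step function* is a function that is constant on every cell.

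**Lemma 1** *With probability tending to one, every action $a$ occurs in the data and satisfies the following:*

*(i) For every bounded $h$, the function $\hat\Gamma_ah$ varies by at most $\varepsilon\operatorname{sp}(h)$ on each cell.*

*(ii) For every step function $g$, $\|\hat\Gamma_ag-\Gamma_ag\|_\infty\le4\varepsilon\operatorname{sp}(g)$.*

We first derive the theorem and then prove the lemma.

**Proof of Theorem 1.** Let $K\equiv n/\alpha$, take $\varepsilon\le1/(20K)$, and work on the event of Lemma 1. Write

$$h\equiv\hat h_m,\qquad H\equiv\operatorname{sp}(h),\qquad \Delta\equiv\max_a\|\hat\Gamma_ah-\Gamma_ah\|_\infty .$$

Both $H$ and $\Delta$ are finite.

*The span bounds the residual.* By (3) and (i), $h$ varies by at most $\varepsilon(1+H)$ on each cell. Let $g$ be the step function equal to the infimum of $h$ on each cell. Then $\operatorname{sp}(h-g)\le\varepsilon(1+H)$ and $\operatorname{sp}(g)\le H$, so (ii) gives

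$$\Delta\le5\varepsilon(1+H).\tag{4}$$

*The residual bounds the span.* Replacing $\hat\Gamma_a$ by $\Gamma_a$ in (3), we obtain

$$c_\mu+\Gamma_\mu h-h\ge\hat\eta_m-\Delta\ \text{ for all }\mu,\qquad c_\mu+\Gamma_\mu h-h\le\hat\eta_m+\Delta\ \text{ for }\mu=\hat\mu_m.\tag{5}$$

For $\mu=\hat\mu_m$, it follows that $\operatorname{sp}(h-\Gamma_\mu h)\le\operatorname{sp}(c)+2\Delta$. Moreover, $\operatorname{sp}(\Gamma_\mu^nh)\le(1-\alpha)H$ by (A3). Taking spans in the identity $h=\Gamma_\mu^nh+\sum_{t<n}\Gamma_\mu^t(h-\Gamma_\mu h)$ yields

$$H\le K(\operatorname{sp}(c)+2\Delta).\tag{6}$$

Since $10K\varepsilon\le1/2$, substituting (6) into (4) gives $\Delta\le10\varepsilon(1+K\operatorname{sp}(c))$.

*The residual bounds both errors.* Average (5) along the true chain under $\mu$. The terms involving $h$ telescope, leaving

$$\hat\eta_m-\Delta\le\eta^*\le\eta_{\hat\mu_m}\le\hat\eta_m+\Delta.\tag{7}$$

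Thus both errors are at most $20\varepsilon(1+K\operatorname{sp}(c))$ with probability tending to one. They never exceed $\operatorname{sp}(c)$, and $\varepsilon$ can be taken arbitrarily small. ∎

**Proof of Lemma 1.** *Step 1: The denominators are large.* Fix an action $a$ and a node $y$. Divide the trajectory into $\lfloor m/\ell\rfloor$ blocks of length $\ell$. Let $U$ count the blocks containing a time $s$ with $a_s=a$ and $\|z_s-y\|\le b$. By (A4), each block is counted with conditional probability at least $\kappa b^d$, given the past. With $\lambda\equiv\kappa b^d\lfloor m/\ell\rfloor$, we get

$$E e^{-U}\le(1-\kappa b^d/2)^{\lfloor m/\ell\rfloor}\le e^{-\lambda/2},\qquad\text{hence}\qquad P(U\le\lambda/4)\le e^{-\lambda/4}.$$

Each such time has $w_s\ge e^{-2}$ throughout the cube containing $y$. Consequently, outside an event of probability at most $MNe^{-\lambda/4}$,

$$D(x)\ge D_0\equiv\lambda/30\quad\text{for every action and every }x\text{ in a cube that meets }\mathcal X.\tag{8}$$

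Note that $D_0$ is of order $mb^d$, so $N=o(D_0)$ by (A5). The exceptional probability therefore tends to zero.

*Step 2: The weights are local and change slowly.* Assume (8), and let $x$ be as there. Jensen's inequality, applied to sums over the times with $a_s=a$, gives

$$\sum_sk_s(x)\frac{\|z_s-x\|^2}{2b^2}=\sum_sk_s(x)\log\frac1{w_s(x)}\le\log\sum_s\frac{k_s(x)}{w_s(x)}\le\log\frac m{D_0}.$$

Hence $\sum_sk_s(x)\|z_s-x\|\le r$, where $r\equiv b\sqrt{2\log(m/D_0)}=O(b\sqrt L)$ tends to zero. Differentiating (1), we find

$$\nabla k_s=\frac{k_s}{b^2}\Big((z_s-x)-\sum_tk_t\,(z_t-x)\Big),\qquad\text{so}\qquad\sum_s\|\nabla k_s\|\le\frac{2r}{b^2}.$$

For $x,x'$ in the same cube, this implies $\sum_s|k_s(x)-k_s(x')|\le2r/(bL)=O(L^{-1/2})$. Since the weights sum to one, (i) follows for large $m$.

Next, let $g:\mathcal X\to[0,1]$ be Borel. By (A2) and compactness, there is a $\delta>0$, independent of $g$ and $m$, such that $\Gamma_ag$ changes by at most $\varepsilon/2$ over distances at most $\delta$. The samples farther than $\delta$ from a node $y$ have total weight at most $r/\delta$. For large $m$, the average $\sum_sk_s(y)(\Gamma_ag)(z_s)$ is therefore within $\varepsilon$ of $(\Gamma_ag)(y)$. Moving from $y$ to another point $x$ of its cell changes each of $\hat\Gamma_ag$ and $\Gamma_ag$ by at most $\varepsilon$. Thus

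$$|(\hat\Gamma_ag-\Gamma_ag)(x)|\le3\varepsilon+\Big|\sum_sk_s(y)\,\xi_s(g)\Big|,\qquad \xi_s(g)\equiv g(z_{s+1})-(\Gamma_{a_s}g)(z_s).\tag{9}$$

*Step 3: The noise is small.* Fix $g$ as above, and let $u_s\in[0,1]$ be a fixed function of $(z_s,a_s)$. Given the history up to $(z_s,a_s)$, the variable $\xi_s=\xi_s(g)$ has mean zero and lies in an interval of length one. Hoeffding's lemma [Hoe63] states that any such variable satisfies $Ee^{\theta\xi}\le e^{\theta^2/8}$ for all real $\theta$. Using $u_s^2\le u_s$ and conditioning successively, we get $E\exp\sum_s(\pm4\varepsilon u_s\xi_s-2\varepsilon^2u_s)\le1$. By Markov's inequality,

$$P\Big(\Big|\sum_su_s\xi_s\Big|>\varepsilon\sum_su_s\ \text{ and }\ \sum_su_s\ge t\Big)\le2e^{-2\varepsilon^2t}.\tag{10}$$

Apply (10) with $u_s=w_s(y)$ and $t=D_0$ to all $M$ actions, all $N$ nodes, and all $2^N$ step functions with values in $\{0,1\}$. The probabilities sum to at most $2MN2^Ne^{-2\varepsilon^2D_0}$, which tends to zero because $N=o(D_0)$.

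Outside these events, (8) and (9) give $\|\hat\Gamma_ag-\Gamma_ag\|_\infty\le4\varepsilon$ for all such $g$. Every step function with values in $[0,1]$ is a convex combination of them. Shifting and scaling proves (ii). ∎

## 4 Scope of the Result

**Smaller bandwidths.** Condition (A5) admits $b=m^{-\beta}$ for $0<\beta<1/(2d)$. A finer union bound extends the theorem to all $0<\beta<1/d$, that is, to every power law with $b\to0$ and $mb^d\to\infty$. The idea is to shrink a set of bad cells repeatedly, much as in the decoding of expander codes [SS96].

**Theorem 2** *Theorem 1 remains true if (A5) is replaced by the condition that $b\to0$ and $m^{1-\gamma}b^d\to\infty$ for some $\gamma>0$.*

**Proof.** For large $m$ we have $D_0\ge m^\gamma$, $L=O(\log m)$, and $N<m$. Steps 1 and 2 and inequality (10) remain valid. It suffices to recover (4) with $5$ replaced by a constant depending only on $\gamma$.

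Put $\tau\equiv1/(1+H)$ and $v\equiv\tau(h-\inf h)$. Then $v$ has values in $[0,1]$, varies by at most $\varepsilon$ on each cell, and satisfies $v=\min_a\{\tau(c(\cdot,a)-\hat\eta_m)+\hat\Gamma_av\}$.

Consider all functions $\min_a\{\sigma(c(\cdot,a)-\eta)+\Gamma_af\}$ with $\sigma\in[0,1]$, $\eta\in[\inf c,\sup c]$, and Borel $f:\mathcal X\to[0,1]$. By (A2) and the Arzelà–Ascoli theorem, this family has a finite $\varepsilon$-net in the supremum norm. Truncate the members of the net to $[0,1]$, and call the resulting set $G$. It depends neither on $m$ nor on the data, and some $g\in G$ satisfies

$$|v-g|\le\varepsilon+\max_a|\hat\Gamma_av-\Gamma_av|\quad\text{pointwise}.\tag{11}$$

For $0\le j\le N$, let $F_j$ consist of the functions obtained from members of $G$ by overwriting at most $j$ cells with constants from $\varepsilon\mathbb Z\cap[0,1]$. Then $|F_j|\le|G|m^{2j}$ for large $m$. Call the cell of a node $y$ *bad for $f$* if $|\sum_sk_s(y)\xi_s(f)|>\varepsilon$ for some action. Let $\rho\equiv m^{-\gamma/2}$. We claim that, with probability tending to one, every $f\in F_j$ has at most $\rho j$ bad cells, simultaneously for all $j$.

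If $f\in F_j$ violates the claim, then some set $R$ of $q\equiv\lfloor\rho j/(2M)\rfloor+1$ nodes is bad with a common action and a common sign. Each cube contains $O(1)$ nodes, so the Gaussian sum $\sum_yw_s(y)$ over all nodes has a deterministic bound $W=O(L^d)$. Given (8), the event in (10) then occurs with $u_s=W^{-1}\sum_{y\in R}w_s(y)$ and $t=qD_0/W$. Since $j<2Mq/\rho$, a union bound over the action, $f$, and $R$ gives probability at most

$$2M|G|\exp\Big\{-q\Big(\frac{2\varepsilon^2D_0}{W}-(4Mm^{\gamma/2}+1)\log m\Big)\Big\}.$$

This is $o(1/m)$ uniformly in $j$. Summing over $j$ proves the claim.

Now suppose that $\|v-f\|_\infty\le\theta$ for some $f\in F_j$. Outside the cells that are bad for $f$, (9) gives $\max_a|\hat\Gamma_av-\Gamma_av|\le2\theta+4\varepsilon$, and (11) gives $|v-g|\le2\theta+5\varepsilon$. On each bad cell, overwrite $g$ with an admissible constant within $2\varepsilon$ of $v$. The result is a member of $F_{\lfloor\rho j\rfloor}$ within $2\theta+5\varepsilon$ of $v$.

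We may start with $j=N$ and $\theta=2\varepsilon$. After $J\equiv\lceil2/\gamma\rceil$ rounds, we reach $j=0$ and $\theta=(7\cdot2^J-5)\varepsilon$. No bad cells remain, so $\Delta\le14\cdot2^J\varepsilon(1+H)$. ∎

**Unbounded state spaces.** The model in [OG00] is introduced on $\mathbb R^d$. There, minorization and a positive, uniformly continuous density do not suffice for consistency, so some further restriction is necessary.

To see this, take $\mathcal X=\mathbb R$, $x_0=0$, $c(x,a)=1/(1+x^2)$, and any bandwidths $b\le1$. Let $\bar\mu$ choose uniformly between two actions. Under either action, a fair coin decides whether the next state is a fresh standard Cauchy draw or the current state plus a standard Gaussian increment. The Cauchy draws alone give $\eta^*\ge1/4$. For $1\le s\le m-2$, consider the event

$$z_s\ge5m,\qquad|z_{s+1}-z_s|\le1,\qquad a_s=1,\qquad a_{s+1}=2,\qquad|z_t|\le m\ \text{ for all other }t.$$

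It is implied by four independent requirements:

- The three coins, two actions, and one increment involved take suitable values. This has constant probability.
- The Cauchy draw for $z_s$ is at least $5m$. This has probability of order $1/m$.
- All other Cauchy draws lie in $[-m/2,m/2]$. This has probability bounded away from zero.
- The partial sums of the other increments lie in $[-m/8,m/8]$. This has probability tending to one.

The events are disjoint for different $s$, so their union has probability bounded away from zero.

On the event for $s$, use action 1 at the pair $\{z_s,z_{s+1}\}$ and action $a_{s-1}$ elsewhere. In each step, the artificial chain enters the pair from outside with probability at least $m^{-1}e^{-2m^2/b^2}$, and leaves it with probability at most $me^{-4m^2/b^2}$. Any stationary distribution thus gives the pair mass $1-o(1)$. Integrating (3) against that distribution shows that $\hat\eta_m=o(1)$ on these events. Hence $E|\hat\eta_m-\eta^*|$ does not tend to zero.

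**Computing a solution.** Our proof does not use Theorem 1 of [OG00], which asserts that relative value iteration converges to a unique fixed point. The argument given there requires all weights to be positive, which the indicator in (1) prevents. In fact, the iteration can cycle. Let $m=2$, $a_0=1$, $a_1=2$, and

$$c(z_1,1)=c(z_2,2)=2,\qquad c(z_1,2)=0,\qquad c(z_2,1)=1.$$

Then the normalized values at $(z_1,z_2)$ alternate between $(0,0)$ and $(0,1)$.

Damping restores convergence. By Ishikawa's theorem [Ish76], if a nonexpansive map $F$ of a finite-dimensional normed space has a fixed point, then the iteration $h\leftarrow(h+Fh)/2$ converges to a fixed point. By Section 2, this applies to $Fh=\min_a\{c(\cdot,a)+\hat\Gamma_ah\}-\hat\eta_m$ on the sample, with the maximum norm. The unknown constant $\hat\eta_m$ cancels when the iterates are normalized. Uniqueness of the limit is not needed, because Theorems 1 and 2 cover every solution of (3).

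## 5 Conclusions

We proved both parts of the Ormoneit–Glynn consistency theorem from the two inequalities (4) and (6). The first is a statement about local averaging, and the second uses only the true dynamics. We treated the Gaussian weights of [OG00] with a deterministic bandwidth, and did not consider the nearest-neighbor, grid, and tree weights of [OG02]. The derivation of Theorem 1 from Lemma 1 applies unchanged to any averaging weights for which that lemma can be verified.
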